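# Uncertainty quantification from the residual of a well-trained network under Gaussian measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence intervals of the debiased learned ISTA (LISTA) rely on a reconstruction error that is negligible compared with the noise level. We ask whether training can take the place of this requirement. For i.i.d. Gaussian measurements and Gaussian noise of known level it can, once the debiasing step is normalized by the squared norm of the residual. Suppose that the dimension $N$ is at most proportional to the number $m$ of measurements, and that signal and output are bounded relative to the noise. Then, for every architecture and signal distribution, the hit rate on any signal-dependent index set of size proportional to $m$ is asymptotically nominal, unless one explicit additional layer lowers the population loss by a non-vanishing amount. For the global minimizer of the loss, at bounded signal-to-noise ratio and $\log N=o(m^{1/4})$, every component has asymptotically nominal coverage conditionally on a typical signal.

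## 1. Introduction

Unrolled networks solve inverse problems by turning the iterations of a recovery algorithm into layers with trainable weights. The prototype is LISTA [2, 3]. Such a network exploits whatever structure the training signals have, and this makes its error hard to describe. In medical imaging, however, one needs an error bar for each pixel of the image at hand.

Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut [1] proposed to debias the output of LISTA by one gradient step and to place Gaussian intervals around the result. They evaluate the intervals by *hit rates*, the fractions of components covered in one experiment. Training enters their analysis only through the size and sparsity of the error, and their remainder bound is small when $\sqrt{\log N}\,\|\hat x-x^*\|_2$ is small compared with the noise level $\sigma$. In their experiments with $m=600$ and sparsity about $100$, even least squares on the true support has squared error about $0.2\sigma^2$.

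A trained network has another property: its loss is hard to lower. This suggests the following question.

> Does minimizing the reconstruction loss by itself make a debiased network Gaussian, even when the error does not vanish?

**Our contribution:** For Gaussian measurements and known $\sigma$, we answer this question affirmatively for the estimator and standard error

$$\hat x+\frac{\sigma^2}{\|r\|_2^2}A^Tr\qquad\text{and}\qquad\frac{\sigma^2}{\|r\|_2},\qquad r=b-A\hat x .$$

Computing them takes no Jacobian, sample splitting or calibration data. Theorem 1 treats bounded networks whose loss one explicit extra layer can barely lower, for $N=O(m)$ and bounded signal-to-noise ratio. It also shows that the residual of such a network determines its reconstruction error. Theorem 2 treats every component of the global minimizer, allows $N\gg m$, and needs only a moment bound. Neither theorem assumes sparsity, independent signal entries, convexity or smoothness of the network.

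Section 2 reviews earlier work. Section 3 states the theorems, and Section 4 derives confidence intervals. Sections 5 and 6 contain the proofs.

## 2. Background and related work

### 2.1 Measurement model

Throughout, $m\ge3$ and

$$b=Ax^*+\varepsilon. \tag{1}$$

Here $A\in\mathbb R^{m\times N}$ has i.i.d. $\mathcal N(0,1)$ entries, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ with known $\sigma>0$, and $x^*$ has a distribution $\mathcal D$ with finite second moment. These three objects are independent. We write $A_j$ for the $j$-th column of $A$. For any array, $\|\cdot\|$ is the Euclidean norm of its entries.

### 2.2 Learned ISTA

The coupled LISTA of [3] iterates

$$x^{k+1}=\mathcal S_{\lambda^k}\big(x^k+(W^k)^T(b-Ax^k)\big),$$

where $\mathcal S_\lambda$ is soft thresholding. Its weights are trained for the given matrix, so they depend on $A$ in a complicated way. Once the training signals, training noise and random seeds are fixed, the output is a measurable function $\hat x=f(A,b)$. We call any such $f$ a *reconstruction map*. Its population loss is

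$$\mathcal L(f)=\mathbb E\|f(A,b)-x^*\|^2 .$$

The global minimizer is the posterior mean $\mathbb E[x^*\mid A,b]$.

### 2.3 Debiased estimators

Following the debiased LASSO [4, 5, 6], the estimator of [1] is

$$\hat x^u=\hat x+\tfrac1mA^T(b-A\hat x). \tag{2}$$

When the error does not vanish, the step $1/m$ must be corrected. For convex regularizers the correction involves the degrees of freedom [7, 8]. Bellec and Tan [9] treat a fixed number of iterations of Lipschitz rules that see the data through gradients, using all past residuals and their Jacobians; see also [10]. These results do not cover weights that depend arbitrarily on $A$. The method of [11] applies to any network. It enlarges the radii using labelled data, and its coverage is averaged over the signal.

Gaussian behavior of Bayes estimators is known as the decoupling principle [12]. State evolution proves it for approximate message passing (AMP) [13, 14], and unrolled AMP can learn the Bayes denoisers for product priors [15]. At a fixed point of Bayes AMP, our estimator agrees asymptotically with the input of the denoiser, so its form is anticipated there. Posterior marginals have been characterized for product priors under further conditions [16, 17]. An averaged relation between residual and error appears in [18, Lemma 2.4], for signals with i.i.d. blocks and after a perturbation of the model. To our knowledge, none of the earlier results of this kind covers arbitrary signal distributions or derives normality from the loss alone.

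The idea that local optimality of a loss implies calibration comes from classification [19], and the iteration in Corollary 1(ii) follows [20].

## 3. Debiasing with the residual

For a reconstruction $\hat x=f(A,b)$ with residual $r=b-A\hat x$, define

$$\hat x^d=\hat x+\frac{\sigma^2}{\|r\|^2}A^Tr,\qquad T=\frac{\|r\|}{\sigma^2}(\hat x^d-x^*)=\frac{A^Tr}{\|r\|}-\frac{\|r\|}{\sigma^2}(x^*-\hat x). \tag{3}$$

If $r=0$, we set $r/\|r\|=0$ and $T=0$. Dividing $b$, $x^*$ and $\hat x$ by $\sigma$ does not change $T$, so **from now on $\sigma=1$**.

We next define the extra layer that tests whether $f$ is well trained. It appears in the hypothesis of Theorem 1 and is not needed to compute (3). Let $\theta=m^{-2/3}$, let $Z$ be a standard Gaussian $m\times(N+1)$ matrix, and average $f$ over slightly perturbed data:

$$\bar f(A,b)=\mathbb E_Z\,f\big(\sqrt{1-\theta}\,(A,b)+\sqrt\theta\,Z\big),\qquad \bar r=b-A\bar f .$$

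For bounded $f$, the map $\bar f$ is smooth. Put

$$\tilde r_i=\bar r_i+\sum_{j=1}^N\frac{\partial\bar f_j}{\partial A_{ij}},\qquad w_j=\frac1m\sum_{i=1}^m\Big(\frac{\partial\bar r_i}{\partial A_{ij}}+\bar f_j\frac{\partial\bar r_i}{\partial b_i}\Big),$$

$$\hat\kappa=\min\Big\{1,\frac m{\|\tilde r\|^2}\Big\},\qquad g=\frac1mA^T(\bar r-\hat\kappa\tilde r)-\hat\kappa w .$$

All of these are functions of $(A,b)$ alone. The extra layer and its *training gain* are

$$f_t=f+t_1(\bar f-f)+t_2\,g,\qquad \Gamma(f)=\mathcal L(f)-\min_{t\in\mathbb R^2}\mathcal L(f_t)\ge0. \tag{4}$$

For $S\subset[N]$ and the standard normal distribution function $\Phi$, let

$$d_S(T)=\sup_{t\in\mathbb R}\Big|\frac{\#\{j\in S:T_j\le t\}}{|S|}-\Phi(t)\Big| .$$

**Theorem 1.** *In model (1) with $\sigma=1$, let $N\le\gamma m$ and $\|x^*\|\le\rho$ almost surely. Let $f$ be any reconstruction map with $\|f\|\le\rho$ everywhere, and put $\eta=\Gamma(f)+m^{-1/6}$. Let $S=S(x^*)\subset[N]$ satisfy $|S|\ge m/\gamma$. Then*

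$$\mathbb E\,d_S(T)\le C\eta^{1/6}, \tag{5}$$

$$\mathbb E\,\bigg|\frac{\|r\|}{\sqrt m}-\frac1{\sqrt{1+\|\hat x-x^*\|^2}}\bigg|\le C\eta^{1/4}, \tag{6}$$

*where $C$ depends only on $\gamma$ and $\rho$.*

The bound on $f$ can be enforced by projecting onto the ball of radius $\rho$, which does not increase the loss.

The term $\Gamma(f)$ cannot be omitted. Take $f=0$, $N=m$ and $x_j^*=m^{-1/2}$ for all $j$. Given $b$, each $T_j$ is Gaussian with variance $1-1/(2m)$ and mean $-\|b\|/(2\sqrt m)$, which tends to $-1/\sqrt2$.

For the global minimizer we can control every component, and the dimension enters only logarithmically.

**Theorem 2.** *In model (1) with $\sigma=1$, let $\hat x=\mathbb E[x^*\mid A,b]$. Suppose that some estimator $\tilde x$, computed from the first $\lfloor m/2\rfloor$ rows of $(A,b)$, satisfies*

$$\mathbb E\big(1+\|\tilde x-x^*\|^2\big)^4\le\tau^8 .$$

*Then $T=W+R$, where each $W_j$ is $\mathcal N(0,1)$ and independent of $x^*$, and*

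$$\mathbb E\,\max_{j\in[N]}\,\mathbb E\big[\min\{1,|R_j|\}\,\big|\,x^*\big]\le C\tau^2\,\frac{\sqrt{\log(2N)}}{m^{1/8}} \tag{7}$$

*with an absolute constant $C$. Moreover, for all $t>0$,*

$$\mathbb P\Big(\frac1{\|r\|}>\frac{t\tau}{\sqrt m}\Big)\le\frac2t+\frac{2\tau}{\sqrt m}. \tag{8}$$

The estimator $\tilde x$ only has to exist. If $\|x^*\|\le\rho$, then $\tilde x=0$ gives $\tau^2=1+\rho^2$. The bound is thus uniform over all distributions on a ball, including those at a phase transition.

## 4. Uncertainty quantification: confidence intervals

For $\alpha\in(0,1)$ and $z_\alpha=\Phi^{-1}(1-\alpha/2)$, define

$$J_j(\alpha)=\Big[\hat x^d_j-\frac{z_\alpha}{\|r\|},\ \hat x^d_j+\frac{z_\alpha}{\|r\|}\Big],$$

with $J_j(\alpha)=\mathbb R$ if $r=0$. Then $x_j^*\in J_j(\alpha)$ if and only if $|T_j|\le z_\alpha$. As in [1], let $h_S(\alpha)$ be the fraction of $j\in S$ with $x_j^*\in J_j(\alpha)$. The main examples are $S=[N]$ and $S=\operatorname{supp}x^*$.

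**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\mathbb E\sup_\alpha|h_S(\alpha)-(1-\alpha)|\le C\big(\Gamma(f)+m^{-1/6}\big)^{1/6}.$$

*The gain can be bounded in two ways.*

*(i) $\Gamma(f)$ is at most the excess loss of $f$ over the posterior mean.*

*(ii) Let $f^0=f$. Obtain $f^{k+1}$ from $f^k$ by appending the layer (4) with optimal weights and projecting onto the ball of radius $\rho$. For every $K\ge1$, some $k<K$ satisfies $\mathcal L(f^k)\le\mathcal L(f)$ and $\Gamma(f^k)\le4\rho^2/K$.*

*Proof.* The error of the hit rate is at most $2d_S(T)$. Part (i) holds because the posterior mean minimizes $\mathcal L$. For (ii), sum the inequalities $\Gamma(f^k)\le\mathcal L(f^k)-\mathcal L(f^{k+1})$ and use $\mathcal L(f)\le4\rho^2$. ∎

For large $m$, any prescribed accuracy of the hit rate is therefore reached from any initial network after a number of extra layers that does not depend on the dimension. The network need not approach the Bayes risk. When $\eta$ is small, (6) shows that the radius in the original units is close to $z_\alpha\sqrt{(\sigma^2+\|\hat x-x^*\|^2)/m}$.

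**Corollary 2.** *Under the assumptions of Theorem 2,*

$$\mathbb E\,\max_j\,\sup_\alpha\big|\mathbb P(x_j^*\in J_j(\alpha)\mid x^*)-(1-\alpha)\big|\le C\tau\,\frac{(\log 2N)^{1/4}}{m^{1/16}} .$$

*Proof.* Let $\mu=\mu(x^*)\le1$ be the maximum in (7). For $0<t\le1$, the coverage error is at most

$$\mathbb P(|R_j|>t\mid x^*)+\mathbb P\big(\big||W_j|-z_\alpha\big|\le t\big)\le\mu/t+2t .$$

Optimize over $t$ and apply Jensen's inequality. ∎

Here the probability is over the matrix and the noise, with the signal held fixed. Since the maximum is inside the expectation, the component may be selected by the signal, as the location of a lesion is.

Finally, we compare with (2). With $\varkappa=\|r\|^2/m$, the definitions give

$$\sqrt m(\hat x^u-x^*)=\sqrt\varkappa\,T+(1-\varkappa)\sqrt m(\hat x-x^*).$$

By (6), $\varkappa$ stays below $1$ for a well-trained network with non-vanishing error. On an exactly recovered component, such as a correct zero, the right side equals $\sqrt\varkappa\,T_j$. On a component without shrinkage, where $A_j^Tr=0$, it equals $T_j/\sqrt\varkappa$. This suggests that (2) overcovers off the support and undercovers on it, in line with three of the four experiments in [1, Table 1].

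## 5. Analysis of locally optimal networks

We show that $\tilde r$ acts as an out-of-sample residual, so that debiasing with it gives Gaussian components. We then show that $\bar r$ is close to a specific multiple of $\tilde r$ unless $g$ is a descent direction for the loss. In this section, constants depend only on $\gamma$ and $\rho$.

### 5.1 Gaussian tools

Let $a\sim\mathcal N(0,I_n)$, and let $G:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $G(a)$ and $\nabla G(a)$ square integrable. Put $\delta(G)=a^TG-\operatorname{div}G$. Stein's formulas of first and second order [21] give

$$\mathbb E\,\delta(G)=0,\qquad \mathbb E\,\delta(G)^2\le\mathbb E\|G\|^2+\mathbb E\|\nabla G\|^2 . \tag{9}$$

The following approximation is a device of Bellec and Zhang [7].

**Lemma 1.** *There is a deterministic unit vector $\nu$ such that $W=\nu^Ta$ satisfies*

$$\big\|\delta(G)-\|G\|W\big\|_{L^{4/3}}\le3\,(\mathbb E\|\nabla G\|^2)^{1/2}.$$

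*Proof.* Choose $\nu$ with $\mathbb EG=\|\mathbb EG\|\nu$. Then

$$\delta(G)-\|G\|W=\delta(G-\mathbb EG)+(\|\mathbb EG\|-\|G\|)W .$$

The Gaussian Poincaré inequality gives $\mathbb E\|G-\mathbb EG\|^2\le\mathbb E\|\nabla G\|^2$. Apply (9) to the first term and Hölder's inequality to the second. The resulting constant is $\sqrt2+3^{1/4}<3$. ∎

### 5.2 Smoothing

**Lemma 2.** *We have $\|\nabla\bar f\|\le Cm^{1/3}$ and $\|\nabla^2\bar f\|\le Cm^{2/3}$ everywhere. Moreover,*

$$\mathcal L(\bar f)\le\mathcal L(f)+Cm^{-1/6},\qquad\mathbb E\|f-\bar f\|^2\le C\eta .$$

*Proof.* Index the entries of $(A,b)$ by $p,q$. With $f$ evaluated at the perturbed data,

$$\partial_p\bar f=\sqrt{\tfrac{1-\theta}\theta}\;\mathbb E_Z[fZ_p],\qquad \partial_p\partial_q\bar f=\tfrac{1-\theta}\theta\;\mathbb E_Z[f\,(Z_pZ_q-\mathbf 1_{p=q})].$$

Bessel's inequality, applied to each component of $f$, gives $\|\nabla\bar f\|^2\le\rho^2/\theta$ and $\|\nabla^2\bar f\|^2\le2\rho^2/\theta^2$.

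Given $x^*$, the rows of $(A,b)$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma^{-1}-I$ has rank at most two and $\|\Sigma^{-1}\|_{\rm op}\le(1+\rho)^2$. The perturbed rows have covariance $\Sigma'=(1-\theta)\Sigma+\theta I$. Hence $\Sigma^{-1}\Sigma'-I=\theta(\Sigma^{-1}-I)$ has at most two nonzero eigenvalues $s_1,s_2$, and they lie in $[-\theta,C\theta]$. Since $\theta\le1/2$, the Kullback–Leibler divergence of the perturbed data from the original data is

$$\frac m2\sum_{k=1}^2\big(s_k-\log(1+s_k)\big)\le Cm\theta^2 .$$

By Pinsker's inequality, the total variation distance is at most $Cm^{-1/6}$. The squared error is bounded by $4\rho^2$, so Jensen's inequality gives the bound on $\mathcal L(\bar f)$. The last claim follows from

$$\mathcal L(f)-\Gamma(f)\le\mathcal L\Big(\frac{f+\bar f}2\Big)=\frac{\mathcal L(f)+\mathcal L(\bar f)}2-\frac14\mathbb E\|f-\bar f\|^2.\qquad∎$$

### 5.3 Training aligns the two residuals

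Condition on $x^*$. All estimates below are uniform in $x^*$. For a random array $X$, write $X=\mathcal O(s)$ if $\mathbb E\|X\|^2\le Cs^2$.

The matrix $\omega=(A,\varepsilon)\in\mathbb R^{m\times(N+1)}$ is standard Gaussian, and $\mathbb E\|\omega\|_{\rm op}^4\le Cm^2$ because $N\le\gamma m$ [24]. Let $D_{ij}=\partial/\partial\omega_{ij}$. On functions of $(A,b)$,

$$D_{ij}=\partial_{A_{ij}}+x_j^*\,\partial_{b_i}\quad(j\le N),\qquad D_{i,N+1}=\partial_{b_i}.$$

Set

$$u=x^*-\bar f,\qquad v=(u,1)\in\mathbb R^{N+1},\qquad \kappa=\|v\|^{-2}\in\big[(1+4\rho^2)^{-1},1\big].$$

Then $\bar r=\omega v$. The map $\omega\mapsto(A,b)$ is linear with norm at most $1+\rho$. By Lemma 2, the derivatives with respect to $\omega$ therefore satisfy $\|\nabla v\|\le Cm^{1/3}$ and $\|\nabla^2v\|\le Cm^{2/3}$.

Let $\delta_i$ be the operator $\delta$ in the $i$-th row of $\omega$, and define

$$y_i=\delta_i(v)=\tilde r_i+(x^*)^T\partial_{b_i}\bar f .$$

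In particular, $\|y-\tilde r\|\le Cm^{1/3}$. Differentiation gives

$$D_{kl}\bar r_i=\mathbf 1_{i=k}v_l+(\omega D_{kl}v)_i,\qquad D_{kl}y_i=\mathbf 1_{i=k}v_l+\delta_i(D_{kl}v).$$

By (9),

$$\mathbb E\|y\|^2\le m\,\mathbb E\|v\|^2+\mathbb E\|\nabla v\|^2,\qquad \sum_{i,k,l}\mathbb E\,\delta_i(D_{kl}v)^2\le m\,\mathbb E\|\nabla v\|^2+\mathbb E\|\nabla^2v\|^2 .$$

Consequently,

$$\bar r,\ y=\mathcal O(\sqrt m),\qquad\nabla\bar r,\ \nabla y=\mathcal O(m^{5/6}). \tag{10}$$

For an $\mathbb R^m$-valued function $q$, let $\operatorname{Div}q=(\sum_iD_{ij}q_i)_{j\le N+1}$ be the vector of its column divergences. With $d=\sum_i\partial_{b_i}\bar r_i$, we have

$$\operatorname{Div}\bar r=d\,v+m\,(w,0),\qquad\operatorname{Div}y=mv+\xi,\qquad\xi=\mathcal O(m^{2/3}). \tag{11}$$

The first identity follows from the definition of $w$. In the second, $\xi_j=\sum_i\delta_i(D_{ij}v)$ is $\delta$, taken in all entries of $\omega$, of the field $(D_{ij}v_l)_{i,l}$. Thus (9) gives $\mathbb E\|\xi\|^2\le\mathbb E\|\nabla v\|^2+\mathbb E\|\nabla^2v\|^2$.

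**Lemma 3.** *We have $\|y\|^2=m/\kappa+\mathcal O(m^{5/6})$. After averaging over $x^*$,*

$$\mathbb E\|\bar r-\kappa y\|^2\le Cm\sqrt\eta .$$

*Proof.* Let $q\in\{\bar r,y\}$, and let $p$ be either $v$ or the last standard basis vector of $\mathbb R^{N+1}$. Then $\delta_i(p)$ equals $y_i$ or $\varepsilon_i$, respectively. The product rule gives

$$\sum_iq_i\,\delta_i(p)=p^T\operatorname{Div}q+\delta(qp^T).$$

By (9) and (10), $\delta(qp^T)=\mathcal O(m^{5/6})$. Using (11), we obtain, each up to $\mathcal O(m^{5/6})$,

$$\bar r^Ty=\frac d\kappa+m\,u^Tw,\qquad\|y\|^2=\frac m\kappa,\qquad\bar r^T\varepsilon=d,\qquad y^T\varepsilon=m. \tag{12}$$

This includes the first claim.

Put $e=\bar r-\kappa y$. Since $\bar r=\varepsilon+Au$,

$$\|e\|^2=u^TA^Te+e^T\varepsilon-\kappa\,e^Ty .$$

By (12), up to $\mathcal O(m^{5/6})$, we have $e^T\varepsilon=d-\kappa m$ and $\kappa\,e^Ty=d-\kappa m+\kappa m\,u^Tw$. The terms $d-\kappa m$ cancel, leaving

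$$\frac{\|e\|^2}m=u^Tg_0+\mathcal O(m^{-1/6}),\qquad g_0=\frac1mA^Te-\kappa w. \tag{13}$$

We now replace $g_0$ by the observable direction $g$. Applying (9) in each column gives

$$\mathbb E\|\omega^T\bar r-\operatorname{Div}\bar r\|^2\le(N+1)\mathbb E\|\bar r\|^2+\mathbb E\|\nabla\bar r\|^2\le Cm^2 .$$

Hence $\operatorname{Div}\bar r=\mathcal O(m)$. Its last component is $d$, so (11) yields $w=\mathcal O(1)$.

Next, $\|\tilde r\|^2=m/\kappa+\mathcal O(m^{5/6})$, by (12) and the bound on $y-\tilde r$. This has two consequences. First, $\mathbb E\|\tilde r\|^4\le Cm^2$, so $A^T\tilde r=\mathcal O(m)$ and $g=\mathcal O(1)$. Second, $\hat\kappa-\kappa=\mathcal O(m^{-1/6})$, because $s\mapsto\min\{1,1/s\}$ is $1$-Lipschitz on $[0,\infty)$. From

$$g-g_0=(\kappa-\hat\kappa)\Big(\frac{A^T\tilde r}m+w\Big)+\frac\kappa mA^T(y-\tilde r)$$

and the Cauchy–Schwarz inequality, we get $\mathbb E\|g-g_0\|\le Cm^{-1/6}$. Taking expectations in (13), now also over $x^*$, gives

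$$\frac1m\mathbb E\|e\|^2\le\mathbb E\,u^Tg+Cm^{-1/6}.$$

Finally, we use the training gain. For every $t\in\mathbb R$,

$$\mathcal L(f)-\Gamma(f)\le\mathcal L(\bar f+tg)=\mathcal L(\bar f)-2t\,\mathbb E\,u^Tg+t^2\,\mathbb E\|g\|^2 .$$

Optimizing over $t$ and applying Lemma 2 gives $(\mathbb E\,u^Tg)^2\le C\eta$. ∎

### 5.4 Gaussian components

**Lemma 4.** *The vector $U=\sqrt{\kappa/m}\,(A^Ty-mu)$ satisfies $\mathbb E\,d_S(U)\le Cm^{-1/18}$.*

*Proof.* Condition on $x^*$, so that $S$ is fixed. For $j\le N$, put

$$\lambda_j=m^{-1/2}\Big[\Big(\mathbb E\sum_i\|D_{ij}y\|^2\Big)^{1/2}+(\mathbb E\xi_j^2)^{1/2}\Big].$$

By (10) and (11), $\sum_j\lambda_j^2\le Cm^{2/3}$. The average of $\lambda_j$ over $S$ is therefore at most $Cm^{-1/6}$.

For a unit vector $c\in\mathbb R^N$, the vector $a=Ac$ is standard Gaussian and independent of $(A-ac^T,\varepsilon)$. With the latter fixed, $\partial/\partial a_i=\sum_jc_jD_{ij}$. Hence (11) gives

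$$c^TU=\sqrt{\kappa/m}\,\Big(a^Ty-\operatorname{div}_ay+\sum_jc_j\xi_j\Big).$$

By Lemma 3, $\sqrt{\kappa/m}\,\|y\|=1+\mathcal O(m^{-1/6})$. Applying Lemma 1 conditionally, we find $W_c\sim\mathcal N(0,1)$ with

$$\mathbb E|c^TU-W_c|\le Cm^{-1/6}+3\sum_j|c_j|\lambda_j. \tag{14}$$

Let $\varphi(t)=|S|^{-1}\sum_{j\in S}\exp(\mathrm itU_j)$ and $\varphi_0(t)=\exp(-t^2/2)$. Apply (14) to $U_j$ and to $(U_j-U_k)/\sqrt2$ for distinct $j,k\in S$. Averaging gives

$$|\mathbb E\varphi(t)-\varphi_0(t)|+\big|\mathbb E|\varphi(t)|^2-\varphi_0(t)^2\big|\le C|t|m^{-1/6}.$$

Here the pairs $j=k$ contribute at most $(1-\varphi_0(t)^2)/|S|\le|t|/|S|$. It follows that $\mathbb E|\varphi(t)-\varphi_0(t)|^2\le C|t|m^{-1/6}$. For every $K>0$, Esseen's smoothing inequality [25, XVI.3] now yields

$$\mathbb E\,d_S(U)\le\frac1\pi\int_{-K}^K\frac{\mathbb E|\varphi(t)-\varphi_0(t)|}{|t|}\,dt+\frac CK\le C\sqrt K\,m^{-1/12}+\frac CK .$$

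Take $K=m^{1/18}$. ∎

### 5.5 Proof of Theorem 1

Define

$$\Delta=\frac{\|r-\kappa y\|}{\sqrt m}+\Big|\frac{\|y\|^2}m-\frac1\kappa\Big|+\|f-\bar f\| .$$

We have $r=\bar r+A(\bar f-f)$ and $\eta\le1+4\rho^2$. Since $\|f-\bar f\|\le2\rho$, Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E\|A(\bar f-f)\|^2\le Cm\sqrt\eta$. Together with Lemma 3, this shows that $\mathbb E\Delta^2\le C\sqrt\eta$. The triangle inequality gives

$$\Big|\frac{\|r\|}{\sqrt m}-\sqrt\kappa\Big|\le\Delta,\qquad\Big\|\frac r{\|r\|}-\sqrt{\frac\kappa m}\,y\Big\|\le C\Delta .$$

The first bound proves (6), because $s\mapsto(1+s^2)^{-1/2}$ is $1$-Lipschitz. The two bounds together imply $\|T-U\|\le C(\|A\|_{\rm op}+\sqrt m)\Delta$. Hence $\mathbb E\|T-U\|\le C\sqrt m\,\eta^{1/4}$.

For $t>0$, at most $\|T-U\|^2/t^2$ components of $T-U$ exceed $t$ in modulus. Thus

$$d_S(T)\le d_S(U)+\inf_{t>0}\Big(t+\frac{\|T-U\|^2}{|S|t^2}\Big)\le d_S(U)+2\Big(\frac{\|T-U\|}{\sqrt{|S|}}\Big)^{2/3}.$$

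Lemma 4 and Jensen's inequality give (5). ∎

## 6. Analysis of the global minimizer

In this section, constants are absolute.

### 6.1 Posterior covariance of the noise

We need a bound on the squared Frobenius norm of a posterior covariance. This quantity is the derivative of the minimum mean squared error in the signal-to-noise ratio, up to sign and scaling (see [22] for the scalar case). It is usually controlled after averaging over a perturbation of the model [23]. The following bound needs no averaging.

**Lemma 5.** *Let $b=Y+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_m)$ is independent of an arbitrary random vector $Y$. Then $V=\operatorname{Cov}(\varepsilon\mid b)$ satisfies $\mathbb E\|V\|^2\le5m^{3/2}$.*

*Proof.* Let $r(b)=\mathbb E[\varepsilon\mid b]$. Differentiating Bayes' formula gives $\nabla r=I-V$. For fixed $Y$, the function $F=\|\varepsilon-r(Y+\varepsilon)\|^2$ thus has gradient $2V(\varepsilon-r)$ in $\varepsilon$. Since $\|V\|\le\mathbb E[\|\varepsilon\|^2\mid b]$, all these quantities have moments of every order. Apply the first formula of (9) to the field $F\varepsilon$, and then condition on $b$:

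$$\mathbb E\big[F(\|\varepsilon\|^2-m)\big]=2\,\mathbb E\big[\varepsilon^TV(\varepsilon-r)\big]=2\,\mathbb E\operatorname{tr}V^2 .$$

We have $\mathbb EF^2\le16\,\mathbb E\|\varepsilon\|^4\le48m^2$ and $\operatorname{Var}\|\varepsilon\|^2=2m$. By the Cauchy–Schwarz inequality, the left side is at most $\sqrt{96}\,m^{3/2}$. ∎

### 6.2 Proof of Theorem 2

We may assume $\log(2N)\le m$ when proving (7), which is otherwise trivial.

Given $(A,b)$, draw $x^{(1)},x^{(2)}$ from the posterior, independently of each other and of $x^*$. Write $\langle\cdot\rangle$ for the average over these draws, and set

$$\varepsilon^{(k)}=b-Ax^{(k)},\qquad M_k=\|x^*-x^{(k)}\|_\infty,\qquad Q=(\varepsilon^{(1)}-r)^T(\varepsilon^{(2)}-r).$$

Then $r=\langle\varepsilon^{(1)}\rangle$. Each triple $(A,b,x^{(k)})$ has the law of $(A,b,x^*)$, so $\varepsilon^{(k)}$ is standard Gaussian. Lemma 5, applied conditionally on $A$, gives $\mathbb EQ^2\le5m^{3/2}$.

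**Step 1: posterior draws are close in every component.** Let $(A',b',\varepsilon')$ be the last $\ell=\lceil m/2\rceil$ rows of $(A,b,\varepsilon)$. Put

$$\beta=(1+\|\tilde x-x^*\|^2)^{1/2},\qquad r'=b'-A'\tilde x,\qquad\check x=\tilde x+\tfrac1\ell A'^Tr' .$$

Condition on $x^*$ and the other rows. Then $r'\sim\mathcal N(0,\beta^2I_\ell)$. Each $\check x_j-x^*_j$ is an average of $\ell$ independent centered variables with subexponential norm at most $C\beta$. Bernstein's inequality [24] gives the conditional tail bound

$$\mathbb P\big(\|\check x-x^*\|_\infty>\beta s\big)\le2N\exp\big(-c\ell\min\{s^2,s\}\big).$$

Hence the $L^8$ norm of $\|\check x-x^*\|_\infty$ is at most $C\tau\sqrt{\log(2N)/m}$. Since $\check x$ is a function of $(A,b)$, the same holds with $x^{(k)}$ in place of $x^*$. Therefore

$$\|M_k\|_{L^8}\le C\tau\sqrt{\log(2N)/m}. \tag{15}$$

**Step 2: the residual is large.** Under the same conditioning, $\varepsilon'=r'/\beta^2+\sqrt{1-\beta^{-2}}\,Z'$, where $Z'$ is standard Gaussian and independent of $r'$. Since $\mathbb E(\|r'\|/\beta-\sqrt\ell)^2\le2$, we obtain

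$$\frac{r'^T\varepsilon'}{\|r'\|}=\frac{\sqrt\ell}\beta+\zeta,\qquad\mathbb E\zeta^2\le2 .$$

The conditional expectation of the left side given $(A,b)$ is at most $\|r\|$. Let $\bar\beta=\mathbb E[\beta\mid A,b]$ and $\bar\zeta=\mathbb E[\zeta\mid A,b]$. Jensen's inequality yields

$$1\le\frac{\bar\beta}{\sqrt\ell}\big(\|r\|+|\bar\zeta|\big),\qquad\|\bar\beta\|_{L^8}\le\tau,\qquad\mathbb E\bar\zeta^2\le2. \tag{16}$$

On the event in (8), it follows that $\sqrt2\,\bar\beta/(t\tau)+\bar\beta|\bar\zeta|/\sqrt\ell\ge1$. Markov's inequality proves (8).

**Step 3: the divergence of the residual.** Fix $j$. Condition on $x^*$, $\varepsilon$ and all columns of $A$ except $a=A_j$. Let $d_k=x_j^*-x_j^{(k)}$, so that $|d_k|\le M_k$.

A candidate signal $x^{(1)}$ has posterior weight proportional to $\exp(-\|\varepsilon^{(1)}\|^2/2)$ with respect to $\mathcal D$. Its residual $\varepsilon^{(1)}=\varepsilon+A(x^*-x^{(1)})$ has Jacobian $d_1I$ in $a$. Since $\mathcal D$ has a finite first moment, we may differentiate under the integral:

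$$\nabla_ar=\langle d_1\rangle I-\big\langle d_1(\varepsilon^{(1)}-r)(\varepsilon^{(1)})^T\big\rangle .$$

Taking the trace gives

$$\operatorname{div}_ar=\|r\|^2(x_j^*-\hat x_j)+E_1+E_2, \tag{17}$$

where

$$E_1=\big\langle d_1(m-\|\varepsilon^{(1)}\|^2)\big\rangle,\qquad E_2=r^T\big\langle d_1(\varepsilon^{(1)}-r)\big\rangle .$$

The leading term of (17) explains the normalization in (3). To bound the other terms, write squared averages using two draws:

$$\big\|\big\langle d_1(\varepsilon^{(1)}-r)(\varepsilon^{(1)})^T\big\rangle\big\|^2=\big\langle d_1d_2\,Q\,(\varepsilon^{(1)})^T\varepsilon^{(2)}\big\rangle,\qquad E_2^2\le\|r\|^2\langle d_1d_2Q\rangle .$$

Thus $\|\nabla_ar\|^2+E_1^2+E_2^2\le2\Xi$, where

$$\Xi=\Big\langle M_1^2\big(m+(m-\|\varepsilon^{(1)}\|^2)^2\big)+M_1M_2|Q|\big(\|\varepsilon^{(1)}\|\|\varepsilon^{(2)}\|+\|r\|^2\big)\Big\rangle$$

does not depend on $j$. The first summand has expectation at most $Cm\|M_1\|_{L^8}^2$. For the second, use Hölder's inequality with exponents $8,8,2,4$ and the bound $\|Q\|_{L^2}\le Cm^{3/4}$. With (15), this gives

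$$\mathbb E\,\Xi\le Cm^{7/4}\|M_1\|_{L^8}^2\le C\tau^2m^{3/4}\log(2N). \tag{18}$$

**Step 4: conclusion.** Apply Lemma 1 to $r$ as a function of $a$, under the conditioning of Step 3. The resulting $W_j$ is conditionally standard Gaussian, hence independent of $x^*$. By (3) and (17), the remainder $R_j=T_j-W_j$ satisfies

$$\|r\|R_j=\big(a^Tr-\operatorname{div}_ar-\|r\|W_j\big)+E_1+E_2 .$$

Given $x^*$, its $L^{4/3}$ norm is at most $C\,\mathbb E[\Xi\mid x^*]^{1/2}$. By (16),

$$\min\{1,|R_j|\}\le\frac{\bar\beta}{\sqrt\ell}\big(\|r\||R_j|+|\bar\zeta|\big).$$

Hölder's inequality therefore gives

$$\max_j\mathbb E\big[\min\{1,|R_j|\}\mid x^*\big]\le\frac C{\sqrt m}\,\mathbb E[\bar\beta^4\mid x^*]^{1/4}\;\mathbb E[\Xi+\bar\zeta^2\mid x^*]^{1/2}.$$

Take expectations and apply the Cauchy–Schwarz inequality. The bounds (16) and (18) yield (7). ∎

## 7. Conclusion

For Gaussian measurements with known noise level, optimality of the training loss can replace consistency as the basis of debiased confidence intervals. In the proportional regime with bounded signals and outputs, a persistent error in the hit rate on a set of proportional size implies that the layer (4) lowers the loss. For the global minimizer, under the moment condition of Theorem 2, the guarantee extends to every component and to $N\gg m$.

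We have not shown that a fixed-depth LISTA trained by stochastic gradient descent has a small training gain. Evaluating that gain requires running the reconstruction map, including any matrix-specific training, on perturbed matrices. Our proofs do not cover subsampled Hadamard or Fourier matrices. The exponents are not optimized, and we report no numerical experiments.

## References

[1] F. Hoppe, C. Mayrink Verdun, H. Laus, F. Krahmer, and H. Rauhut, "Uncertainty quantification for learned ISTA," *IEEE MLSP*, 2023, arXiv:2309.07982.

[2] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[3] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," *NeurIPS*, 2018.

[4] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B*, 2014.

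[5] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure, "On asymptotically optimal confidence regions and tests for high-dimensional models," *Ann. Statist.*, 2014.

[6] A. Javanmard and A. Montanari, "Confidence intervals and hypothesis testing for high-dimensional regression," *J. Mach. Learn. Res.*, 2014.

[7] P. C. Bellec and C.-H. Zhang, "Debiasing convex regularized estimators and interval estimation in linear models," *Ann. Statist.*, 2023.

[8] M. Celentano, A. Montanari, and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, 2023.

[9] P. C. Bellec and K. Tan, "Uncertainty quantification for iterative algorithms in linear models with application to early stopping," arXiv:2404.17856, 2024.

[10] Q. Han and X. Xu, "Gradient descent inference in empirical risk minimization," arXiv:2412.09498, 2024.

[11] F. Hoppe, C. Mayrink Verdun, H. Laus, F. Krahmer, and H. Rauhut, "Non-asymptotic uncertainty quantification in high-dimensional learning," arXiv:2407.13666, 2024.

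[12] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[13] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[14] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[15] A. Karan, K. Shah, S. Chen, and Y. C. Eldar, "Unrolled denoising networks provably learn optimal Bayesian inference," arXiv:2409.12947, 2024.

[16] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442, 2023.

[17] M. Sáenz and P. Sur, "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out," arXiv:2601.00091, 2026.

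[18] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," arXiv:1607.02335, 2016.

[19] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran, "When does optimizing a proper loss yield calibration?," *NeurIPS*, 2023.

[20] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[21] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

[22] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[23] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Inf. Inference*, 2021.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

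[25] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
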